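# Balanced Linear Contextual Bandits: A Corrected Regret Theorem with a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Balanced linear Thompson sampling (BLTS) and balanced linear UCB (BLUCB) fit rewards by propensity-weighted ridge regression. Dimakopoulou, Zhou, Athey and Imbens state regret bounds of $\tilde O(d\sqrt{KT^{1+\epsilon}/\epsilon})$ and $\tilde O(\sqrt{dKT})$ for them. We show that both statements are false for the algorithms as printed, and that no algorithm attains the second rate against the adaptive contexts that the theorem allows.

After changing one scalar in the variance formula, we prove a bound of $\tilde O(d\sqrt{KT/\epsilon})$ for BLTS, with exact refitted propensities or with weights frozen at observation time. The same argument gives $\tilde O(d\sqrt{KT})$ for BLUCB with frozen weights. Its main step is an elementary inequality about a single round. When rounds are independent, a layered version of BLUCB recovers $\tilde O(\sqrt{dKT})$.

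## 1 Introduction

A contextual bandit chooses the data from which it later learns, so each arm is observed on a skewed sample of contexts. Dimakopoulou et al. (2019) counter this skew with inverse propensity weights. Their main theorem asserts that the resulting algorithms keep the regret guarantees of unweighted linear bandits.

That theorem cannot be proved at full strength, because it is false as stated. We give counterexamples, correct the statement, and prove the corrected version from first principles.

The main difficulty in analyzing Thompson sampling is the regret from rounds in which the best arm is underestimated. Agrawal and Goyal (2013a) handle it by dividing the arms into saturated and unsaturated ones. Abeille and Lazaric (2017) use convexity and a comparison with an optimistic draw. Perneczky, Abeille and Janz (2026) combine the Gaussian Poincaré, Cantelli and Freedman inequalities. Kitamura, Liu and Szepesvári (2026) obtain a short proof by changing the sampling rule. The outline in Dimakopoulou et al. (2019) bounds the regret by the standard deviations of the played arm and of the optimal arm, and then controls both. Our comparison is with that outline, not with the full argument that it defers to Dimakopoulou et al. (2017).

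Our simplification uses a feature of this model that the general linear bandit lacks: the sampled scores of different arms are independent. Two pointwise inequalities then charge the underestimation of the best arm to the overestimation of the played arm. No classification of arms or functional inequality is needed, the uncertainty of the optimal arm is never summed, and UCB is a special case. The closest earlier idea that we know is the conditioning on the other arms' samples in Agrawal and Goyal (2013b), for bandits without contexts.

The other ingredients have known sources. Concentration and the determinant argument follow Abbasi-Yadkori, Pál and Szepesvári (2011). For refitted weights we use Maurey's sampling argument (Pisier 1981) and chaining (Dudley 1967). Layering is due to Auer (2002) and Chu et al. (2011). Two of our counterexamples adapt ideas of Hamidi and Bayati (2020) and Jin (2026).

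Theorem 1 gives the claimed BLTS rate, without the factor $T^{\epsilon/2}$, once the variance formula is corrected. It allows adaptive contexts, uses the prescribed $\alpha$, and covers frozen weights and exact refitted weights. Theorem 2 gives the claimed BLUCB rate for a layered algorithm and independent rounds. Section 4 shows why the variance must change and why the second rate requires a further assumption.

## 2 Problem Formulation & Algorithms

### 2.1 Contextual Bandit Setting

There are $K\ge2$ arms and $T\ge2$ rounds. In round $t$ the learner sees $x_t\in\mathbb R^d$, plays $a_t$, and observes the coordinate $r_t(a_t)$ of a reward vector $r_t$. Ties go to the smallest index. We write $\|x\|_B^2=x^\top Bx$.

### 2.2 Linear Contextual Bandits with Balancing

Fix $\lambda>0$ and $\gamma\in(0,1)$. Each observation has a weight $w_\tau\in[1,1/\gamma]$. Whenever arm $a$ is played, the learner recomputes

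$$B_a=\lambda I+\sum_{\tau:a_\tau=a}w_\tau x_\tau x_\tau^\top,\qquad \hat\theta_a=B_a^{-1}\sum_{\tau:a_\tau=a}w_\tau r_\tau(a)x_\tau,$$

and a variance $\mathbb V_a$. The printed variance is

$$\mathbb V_a=\Big(\sum_{\tau:a_\tau=a}w_\tau\big(r_\tau(a)-x_\tau^\top\hat\theta_a\big)^2\Big)B_a^{-1}.\tag{1}$$

Both algorithms play uniformly at random until every arm has been tried. After that:

- **BLTS** draws independent $\tilde\theta_a\sim\mathcal N(\hat\theta_a,\alpha^2\mathbb V_a)$ and maximizes $x_t^\top\tilde\theta_a$.
- **BLUCB** maximizes $x_t^\top\hat\theta_a+\alpha\|x_t\|_{\mathbb V_a}$.

A weight is $\phi(p)=1/\max(\gamma,p)$ for a propensity $p$. We distinguish two ways of obtaining it.

*Frozen weights.* Each $w_\tau$ is chosen by any method before reward $\tau$ is seen, and is never revised.

*Refitted weights for BLTS.* Let $\pi_s(a\mid x)$ be the probability that the rule in force in round $s$ assigns $x$ to $a$. When $a$ is played in round $t$, all its weights are reset to

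$$w_\tau=\phi\big(p_t(a\mid x_\tau)\big),\qquad p_t=\frac1t\sum_{s\le t}\pi_s .$$

This is the propensity at a uniformly random arrival time, which Dimakopoulou et al. approximate by simulation. We take it to be exact.

### 2.3 The Corrected Variance

Let $G_a$ and $\bar\theta_a$ be the values of $B_a$ and $\hat\theta_a$ under unit weights. Then $G_a\preceq B_a\preceq G_a/\gamma$. Given a noise level $L$ and a failure probability $\delta\in(0,1)$, put

$$\Lambda=d\log(1+T/\lambda),\qquad D=\Lambda+2\log T,\qquad \beta=\frac{\sqrt\lambda+L\sqrt{D+2\log(5K/\delta)}}{\gamma}.$$

We replace (1) by

$$\mathbb V_a=\beta_a^2B_a^{-1},\qquad \beta_a=\beta+\|\hat\theta_a-\bar\theta_a\|_{B_a}.\tag{2}$$

The second term widens exploration by the distance that balancing has moved the estimate.

### 2.4 Layered BLUCB

Put $\bar\ell=\lceil\log_2T\rceil$ and $\beta'=\sqrt\lambda+2\alpha L/\sqrt\gamma$. Each round is filed in one of $\bar\ell$ layers. Layer $\ell$ computes $B_{\ell,a}$ and $\hat\theta_{\ell,a}$ from its own rounds, starting from $\lambda I$ and $0$.

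When layer $\ell$ receives a round, it may refit its weights by any fixed rule with values in $[1,1/\gamma]$. The rule may read only the contexts and arms filed in layers $1,\dots,\ell$. Logistic propensity estimation on those rounds is one such rule.

In round $t$ all arms start as candidates. For $\ell=1,2,\dots$:

1. If $\ell=\bar\ell$, or some candidate has width $\|x_t\|_{B_{\ell,a}^{-1}}>2^{-\ell}$, play the widest candidate, file the round in layer $\ell$, and stop.
2. Otherwise, discard every candidate whose prediction $x_t^\top\hat\theta_{\ell,a}$ is more than $2\beta'2^{-\ell}$ below the largest candidate prediction.

## 3 Theoretical Guarantees for BLTS and BLUCB

The assumptions are those of Dimakopoulou et al. (2019).

**Assumption 1 (Linear realizability).** The mean reward of arm $a$ in round $t$ is $\mu_{t,a}=x_t^\top\theta_a$, for fixed unknown vectors $\theta_a$.

**Definition 1.** The regret is $R(T)=\sum_{t\le T}(\max_a\mu_{t,a}-\mu_{t,a_t})$.

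**Definition 2.** The $\sigma$-algebra $\mathcal F_{t-1}$ records everything that precedes the decision of round $t$, including $x_t$. The learner's draws in round $t$ are independent of $(\mathcal F_{t-1},r_t)$.

**Assumption 2.** For all $t$ and $a$:

1. **Sub-Gaussian noise:** $\mathbb E[e^{s(r_t(a)-\mu_{t,a})}\mid\mathcal F_{t-1}]\le e^{s^2L^2/2}$ for every real $s$.
2. **Boundedness:** $\|x_t\|_2\le1$ and $\|\theta_a\|_2\le1$.

**Remark 1.** Contexts may depend on earlier actions and rewards, as Remark 1 of the source expressly allows. We call such contexts *adaptive*. The notation $\tilde O$ hides powers of $\log(dKT\alpha/\delta)$ and constants depending on $\lambda,\gamma,L$.

**Theorem 1.** *Under Assumptions 1 and 2, use the variance (2) and any $\alpha\ge1$. Consider either*

1. *BLTS with frozen weights or exact refitted weights, or*
2. *BLUCB with frozen weights.*

*With probability at least $1-\delta$, the regret is $R(T)=\tilde O(\alpha d\sqrt{KT})$.*

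*In particular, let $\delta\le1/e$ and $0<\epsilon\le1$. The prescribed $\alpha=\sqrt{\log(1/\delta)/\epsilon}$ gives $\tilde O(d\sqrt{KT/\epsilon})$ in case 1, and the prescribed $\alpha=\sqrt{\log(TK/\delta)}$ gives $\tilde O(d\sqrt{KT})$ in case 2.*

**Theorem 2.** *Under Assumptions 1 and 2, suppose that the pairs $(x_t,r_t)$ are independent across rounds and of the learner's draws. With probability at least $1-\delta$, layered BLUCB with $\alpha=\sqrt{\log(TK/\delta)}$ has $R(T)=\tilde O(\sqrt{dKT})$.*

The proofs are in Appendices A and B.

**Remark 2.** For frozen weights, the rate in Theorem 1 is the familiar one for unweighted linear bandits, and our contribution is the short proof. Refitted weights depend on the noise that they multiply, so a martingale bound does not apply to them directly. They require one further lemma. Theorem 2 is the argument of Auer and of Chu et al., with the observation that it tolerates refitting.

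The idea behind Theorem 1 is as follows. Underestimating the best arm matters only when every other score is below the best mean. On that same event, overestimating the best arm causes it to be played. The event is independent of the best arm's score, and the expected underestimate is at most a constant times the expected overestimate. Regret is therefore controlled by overestimates of played arms, which can be summed as in the analysis of UCB.

## 4 Counterexamples

All instances below satisfy Assumptions 1 and 2 with $L=1$. The proofs are in Appendix C.

### 4.1 A One-Dimensional Example

The residual in (1) can vanish after one observation, which removes all uncertainty about that arm.

**Proposition 1.** *Let $d=1$, $K=2$ and $x_t=1$. Arm 1 pays independent Bernoulli$(1/2)$ rewards and arm 2 always pays $1/4$. Use the variance (1), any weights in $[1,1/\gamma]$, and any $\alpha>0$. Then $R(T)=(T-1)/4$ with probability at least $1/4$ for BLUCB, and at least $e^{-\alpha\lambda}/4$ for BLTS. The same holds if (1) is divided by the arm's sample size or total weight.*

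This contradicts the stated BLUCB bound for every $\delta<1/4$. For fixed $\lambda$ and $\epsilon$, it contradicts the BLTS bound for all small $\delta$, because then $e^{-\lambda\sqrt{\log(1/\delta)/\epsilon}}/4>\delta$.

### 4.2 Adaptive Contexts

One might read (1) as a misprint for $B_a^{-1}$. That reading fails too.

**Proposition 2.** *Let $K=2$. Use any weights in $[1,1/\gamma]$ and $\mathbb V_a=v_aB_a^{-1}$, where always $0\le v_a\le v$. Suppose that $m=d-1<T$ satisfies*
$$\sqrt m>4(1+\lambda)\big(1+2\alpha\sqrt{v\log(T)/\lambda}\big).$$
*There is an instance with adaptive contexts on which each algorithm has $R(T)\ge\sqrt2\,(T-m)$ with probability at least $1-4/T-2^{1-m}$.*

With $v=1$ and the prescribed $\alpha$, regret is thus linear in a dimension polylogarithmic in $T$. The next result shows that no change of algorithm rescues the second rate.

**Theorem 3.** *Let $d$ be even and sufficiently large, let $K=d^2$, and let $T\ge K^2$ be a multiple of $K$. For every algorithm there is an instance with adaptive contexts and standard Gaussian noise on which*
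$$\mathbb P\big(R(T)\ge d\sqrt{KT}/30\big)\ge1/40 .$$

This exceeds $\sqrt{dKT}$ by a factor of order $\sqrt d$, and it matches the rate $d\sqrt{KT}$ of Theorem 1 in this regime. The construction follows Jin (2026), who hides the whitened posterior error in one action of a menu and repeats that menu over a block. Jin's menus consist of separately drawn feature vectors. Here all arms must share one context, so we give a separate proof.

## 5 Closing Remarks

With a corrected variance, one inequality about a single round yields regret bounds for both BLTS and BLUCB. The claimed BLTS rate survives this correction. The claimed BLUCB rate is unattainable in general for adaptive contexts, and holds for a layered algorithm when rounds are independent.

We prove no upper bound for unlayered BLUCB with refitted logistic weights, or for BLTS with simulated refitted propensities. We also do not decide whether layering is necessary for i.i.d. contexts.

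## Appendix A: Proof of Theorem 1

We use the Azuma–Hoeffding inequality in the following form. If $n$ adapted variables lie in an interval of length $b$ and have nonpositive conditional means, their sum exceeds $b\sqrt{ny/2}$ with probability at most $e^{-y}$.

### A.1 One Round

Let $\psi(y)=\min(2,\max(y,0))$. This function is nondecreasing and subadditive.

**Lemma 1.** *Let $\mu_a\in[-1,1]$ and $|\hat\mu_a-\mu_a|\le u_a$. Put $Y_a=\hat\mu_a+u_aZ_a$, where the $Z_a$ are either independent standard normals or all equal to $1$. Let $*$ maximize $\mu_a$ and let $A$ maximize $Y_a$. Then*
$$\mathbb E[\mu_*-\mu_A]\le49\,\mathbb E\,\psi(Y_A-\mu_A).$$

*Proof.* Let $F$ be the event that $Y_a<\mu_*$ for all $a\ne*$. Then

$$\mu_*-\mu_A\le\psi(Y_A-\mu_A)+\mathbf 1_F\,\psi(\mu_*-Y_*),\tag{3}$$

$$\mathbf 1_F\,\psi(Y_*-\mu_*)\le\psi(Y_A-\mu_A).\tag{4}$$

For (3), apply subadditivity to $(Y_A-\mu_A)+(\mu_*-Y_A)$. The second summand is at most $\mu_*-Y_*$, and it is nonpositive outside $F$. For (4), a positive left side forces $A=*$.

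Since $Y_*-\mu_*\ge u_*(Z_*-1)$, we also have

$$\mathbb E\,\psi(\mu_*-Y_*)\le48\,\mathbb E\,\psi(Y_*-\mu_*).\tag{5}$$

Indeed, if $Z_*=1$ the left side is zero. In the normal case it is at most $\min(2,u_*\mathbb E(1-Z_*)_+)\le1.084\,\psi(u_*)$, while the expectation on the right is at least $\mathbb P(Z_*\ge2)\psi(u_*)\ge0.0227\,\psi(u_*)$.

The event $F$ is independent of $Y_*$, so (5) remains true with $\mathbf 1_F$ inside both expectations. Combine this with (3) and (4). ∎

### A.2 Two Standard Estimates

Let $G_{a,t}$ be $G_a$ after round $t$. Its eigenvalues are at most $\lambda+T$, so $\log\det(G_{a,t}/\lambda)\le\Lambda$.

Playing $a$ in round $t$ multiplies $\det G_a$ by $1+q$, where $q=\|x_t\|^2_{G_{a,t-1}^{-1}}\le1/\lambda$. Since $q\le(1+q)\log(1+q)$, summing gives

$$\sum_{t:a_t=a}\|x_t\|^2_{G_{a,t-1}^{-1}}\le H:=(1+1/\lambda)\Lambda.\tag{6}$$

Write $\eta_t=r_t(a_t)-\mu_{t,a_t}$. For $h\in\mathbb R^T$ define the seminorms

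$$N_a(h)=\max_{t\le T}\Big\|\sum_{\tau\le t:\,a_\tau=a}h_\tau\eta_\tau x_\tau\Big\|_{G_{a,t}^{-1}},\qquad N(h)=\Big(\sum_aN_a(h)^2\Big)^{1/2}.$$

**Lemma 2.** *Suppose that each $h_\tau\in[-1,1]$ is determined before reward $\tau$ is seen. For a fixed set $S$ of arms and $y>0$, with probability at least $1-e^{-y}$,*
$$\sum_{a\in S}N_a(h)^2\le L^2(|S|D+2y).$$

*Proof.* For each $a\in S$ fix a time $t_a$ and a vector $v_a$. Let $\xi_a$ be the sum inside $N_a(h)$ at time $t_a$. Applying Assumption 2 round by round gives

$$\mathbb E\exp\sum_{a\in S}\Big(v_a^\top\xi_a/L-\tfrac12v_a^\top(G_{a,t_a}-\lambda I)v_a\Big)\le1 .$$

Integrating over independent $v_a\sim\mathcal N(0,I/\lambda)$ yields

$$\mathbb E\prod_{a\in S}\det(G_{a,t_a}/\lambda)^{-1/2}\exp\Big(\|\xi_a\|^2_{G_{a,t_a}^{-1}}/(2L^2)\Big)\le1 .$$

Each determinant is at most $e^\Lambda$. Apply Markov's inequality and a union bound over the $T^{|S|}$ choices of times. ∎

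### A.3 Summing Over Rounds

After the uniform phase, the scores $Y_{t,a}$ have the form in Lemma 1, with $\hat\mu_{t,a}=x_t^\top\hat\theta_a$ and $u_{t,a}=\alpha\beta_a\|x_t\|_{B_a^{-1}}$.

For any current weights $w$, we have $B_a(\hat\theta_a-\theta_a)=\sum_{\tau:a_\tau=a}w_\tau\eta_\tau x_\tau-\lambda\theta_a$. As $B_a\succeq G_a\succeq\lambda I$, it follows that

$$\|\hat\theta_a-\theta_a\|_{B_a}\le\sqrt\lambda+N_a(w).\tag{7}$$

Each of the following statements fails with probability at most $\delta/5$.

**(a)** At all times and for all arms, $\|\bar\theta_a-\theta_a\|_{B_a}\le\beta$. This follows from (7) with unit weights, Lemma 2 for each single arm, and $B_a\preceq G_a/\gamma$. By the triangle inequality, $\|\hat\theta_a-\theta_a\|_{B_a}\le\beta_a$, and hence $|\hat\mu_{t,a}-\mu_{t,a}|\le u_{t,a}$.

**(b)** The uniform phase lasts at most $n_0=\lceil K\log(5K/\delta)\rceil$ rounds, since $K(1-1/K)^{n_0}\le\delta/5$. Its regret is then at most $2\min(T,n_0)\le2\sqrt{Tn_0}$.

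**(c)** Every $Z_{t,a}$ is at most $z=\sqrt{2\log(5KT/\delta)}$.

**(d)** Let $I_t$ indicate that the uniform phase is over and that $|\hat\mu_{t,a}-\mu_{t,a}|\le u_{t,a}$ for all $a$. Then

$$\sum_tI_t\Big(\max_a\mu_{t,a}-\mu_{t,a_t}-49\,\psi(Y_{t,a_t}-\mu_{t,a_t})\Big)\le100\sqrt{T\log(5/\delta)}.$$

This is Azuma–Hoeffding: $I_t$ is $\mathcal F_{t-1}$-measurable, the terms lie in $[-98,2]$, and their conditional means are nonpositive by Lemma 1.

Assume (a)–(d). Then $\psi(Y_{t,a_t}-\mu_{t,a_t})\le(1+z)u_{t,a_t}$. Let $b_a$ be the largest value taken by $\beta_a$, with $b_a=0$ for an unplayed arm. Cauchy–Schwarz and (6) give

$$R(T)\le2\sqrt{Tn_0}+100\sqrt{T\log(5/\delta)}+49(1+z)\,\alpha\sqrt{TH\sum_ab_a^2}.\tag{8}$$

Since $H=\tilde O(d)$, it remains to show that $\sum_ab_a^2=\tilde O(Kd)$. Let $w$ collect, for each arm, its weights at the update where $\beta_a=b_a$. By (a) and (7),

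$$b_a\le3\beta+N_a(w).$$

Here $\beta=\tilde O(\sqrt d)$. For frozen weights, take $w$ to be the whole weight sequence. Lemma 2 with $h=\gamma w$ and all arms gives $N(w)=\tilde O(\sqrt{Kd})$, except with probability $\delta/5$. For refitted weights, Lemma 3 below gives the same bound. This proves Theorem 1. ∎

For frozen weights the simpler variance $\beta^2B_a^{-1}$ also works. In that case (7) and Lemma 2 give $\|\hat\theta_a-\theta_a\|_{B_a}\le\beta$ directly, so (8) holds with $b_a=\beta$.

### A.4 Refitted Weights

**Lemma 3.** *Run BLTS with variance (2), exact refitted weights and $\alpha\ge1$. With probability at least $1-\delta/5$, simultaneously for all times $t_1,\dots,t_K\in\{1,\dots,T\}$, the vector $w_\tau=\phi(p_{t_{a_\tau}}(a_\tau\mid x_\tau))$ satisfies $N(w)=\tilde O(\sqrt{Kd})$.*

*Proof.* Except with probability $\delta/10$, all $|\eta_\tau|\le\bar\eta:=L\sqrt{2\log(20T/\delta)}$. In Steps 1 and 2, fix such a run and the times $t_a$.

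*Step 1: a finite set of rules.* We have $\lambda I\preceq B_a\preceq(\lambda+T/\gamma)I$ and $\beta_a\ge\sqrt\lambda$. Both $\hat\theta_a$ and $\bar\theta_a$ have norm at most $T(1+\bar\eta)/(\gamma\lambda)$. Hence there is a deterministic $M\ge1$, polynomial in $d,K,T,\alpha,1/\delta$, such that every sampling distribution has $\mathbb E\|\tilde\theta_a\|_2\le M$ and standard deviation at least $1/M$ in every unit direction.

Fix a $\rho$-net of the ball of radius $2KTM$, with $\rho=1/(2K^2TM)$ and at most $(6KTM/\rho)^d$ points. Let $\mathcal C$ consist of the constant rules and the rules $x\mapsto\arg\max_ax^\top v_a$ with all $v_a$ in the net. Then $\log|\mathcal C|=\tilde O(Kd)$.

Round each sample to its nearest net point. At a unit vector $x$, this changes the decision only in two cases:

- Some sample leaves the ball. By Markov's inequality, this has probability at most $1/(2T)$.
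- Two scores are within $2\rho$. By the bound on the Gaussian density, this has probability at most $K^2\rho M=1/(2T)$.

Decisions are invariant under positive scaling of $x$, and rounding has no effect at $x=0$. The uniform phase is a mixture of constant rules. So for every $s$ there is a law $\nu_s$ on $\mathcal C$ with

$$|\nu_s\{c:c(x)=a\}-\pi_s(a\mid x)|\le1/T\quad\text{for all }a,x.$$

*Step 2: sampling.* Let $\Gamma=\sum_{s\le T}1/s$ and $0\le k\le k^*=\lceil\log_2T\rceil$. Let $\mathcal Q_k$ be the family of functions

$$q(a,x)=4^{-k}\sum_{i=1}^{4^k}\frac{\Gamma s_i}{t_a}\mathbf 1\{s_i\le t_a,\ c_i(x)=a\},$$

over all choices of times $t_a,s_i\le T$ and rules $c_i\in\mathcal C$. This family does not depend on the run, and $\log|\mathcal Q_k|\le4^k\tilde O(Kd)$.

Draw the pairs $(s_i,c_i)$ independently, with $\mathbb P(s_i=s)=1/(\Gamma s)$ and $c_i\sim\nu_{s_i}$. Each summand lies in $[0,\Gamma]$, and its mean is within $1/T$ of $p_{t_a}(a\mid x)$. By Hoeffding's inequality and a union bound, some $q_k\in\mathcal Q_k$ has error at most $2^{-k}\Gamma\sqrt{\log(4T)}+1/T$ at all $T$ points $(a_\tau,x_\tau)$.

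The function $\phi$ is $\gamma^{-2}$-Lipschitz. Therefore the vectors $f_k=(\phi(q_k(a_\tau,x_\tau)))_\tau$ satisfy

$$\|f_k-w\|_\infty\le\kappa2^{-k},\qquad\kappa=\gamma^{-2}\big(2+\Gamma\sqrt{\log(4T)}\big).$$

With $f_{-1}=0$, we obtain $\|f_k-f_{k-1}\|_\infty\le3\kappa2^{-k}$ for $0\le k\le k^*$.

*Step 3: chaining.* For fixed $q\in\mathcal Q_k$ and $q'\in\mathcal Q_{k-1}$, let $h_\tau$ be

$$\frac{\phi(q(a_\tau,x_\tau))-\phi(q'(a_\tau,x_\tau))}{3\kappa2^{-k}}$$

clipped to $[-1,1]$. For $k=0$, omit the second term. This multiplier is determined before reward $\tau$ is seen.

Apply Lemma 2 with a union bound over all $k,q,q'$. Except with probability $\delta/10$, every such $h$ has $N(h)\le2^k\tilde O(\sqrt{Kd})$. For the pair $q_k,q_{k-1}$ the clipping is inactive, so $N(f_k-f_{k-1})=\tilde O(\sqrt{Kd})$.

Finally, $\|w-f_{k^*}\|_\infty\le\kappa/T$ gives $N(w-f_{k^*})\le\kappa\bar\eta/\sqrt\lambda$. The triangle inequality over these $k^*+2$ terms completes the proof. ∎

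## Appendix B: Proof of Theorem 2

Condition on all contexts. Give each layer its own independent copy of the reward sequence, and reveal copy $\ell$ when a round is filed in layer $\ell$. The layer is chosen before the reward is seen and the rounds are independent, so the law of the run is unchanged.

Whether a round stops at a layer $j\le\ell$, and which arm it then plays, depends only on widths in layers up to $j$ and predictions in layers below $j$. By induction on time, the rounds, arms and weights of layers $1,\dots,\ell$ are functions of copies $1,\dots,\ell-1$.

Condition on those copies too, and fix $t$ and $a$. Write $B=B_{\ell,a}$ and $s=\|x_t\|_{B^{-1}}$. Summing over the earlier rounds of arm $a$ in layer $\ell$,

$$x_t^\top(\hat\theta_{\ell,a}-\theta_a)=\sum_\tau w_\tau(x_t^\top B^{-1}x_\tau)\eta_\tau-\lambda x_t^\top B^{-1}\theta_a .$$

The noises are independent and $L$-sub-Gaussian. Their coefficients are fixed and have squared sum at most $s^2/\gamma$. The last term is at most $\sqrt\lambda\,s$ in absolute value. The absolute error therefore exceeds $\beta's$ with probability at most $2e^{-2\alpha^2}$. A union bound over $t,a,\ell$ costs $2\bar\ell\delta^2/(TK)\le\delta$.

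Outside this failure event, an optimal arm is never discarded, and every arm that survives layer $\ell$ has gap at most $4\beta'2^{-\ell}$. All gaps are at most $2$. Hence a round filed in layer $\ell_t$ costs at most $(8\beta'+4)2^{-\ell_t}$.

If $\ell_t<\bar\ell$, the played width exceeds $2^{-\ell_t}$. Applying (6) to each layer and arm gives

$$\sum_t4^{-\ell_t}\le\bar\ell KH+T4^{-\bar\ell}\le\bar\ell KH+1 .$$

By Cauchy–Schwarz, $R(T)\le(8\beta'+4)\sqrt{T(\bar\ell KH+1)}=\tilde O(\sqrt{dKT})$. ∎

## Appendix C: Proofs of the Counterexamples

### C.1 Proof of Proposition 1

With probability $1/4$, the first two rounds play different arms and arm 1 pays $0$. Then $\hat\theta_1=\mathbb V_1=0$, so arm 1 has score zero until it is played again.

After $n$ plays of arm 2, with total weight $W\ge n$,

$$\hat\theta_2=\frac{W}{4(W+\lambda)},\qquad\mathbb V_2=\frac{W\lambda^2}{16(W+\lambda)^3},\qquad\frac{\hat\theta_2}{\sqrt{\mathbb V_2}}\ge\frac n\lambda .$$

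Normalizing the variance only increases the last ratio. BLUCB gives arm 2 a positive score and plays it forever.

Let $\Phi$ be the standard normal distribution function. For $u\ge0$ we have $-\log\Phi(u)\le2(1-\Phi(u))$. BLTS therefore plays arm 2 forever with conditional probability at least

$$\prod_{n\ge1}\Phi\Big(\frac n{\alpha\lambda}\Big)\ge\exp\Big(-2\alpha\lambda\int_0^\infty(1-\Phi(u))\,du\Big)\ge e^{-\alpha\lambda}.\qquad∎$$

### C.2 Proof of Proposition 2

Use an orthonormal basis $e_0,\dots,e_m$, parameters $\theta_1=e_0=-\theta_2$, and independent uniform $\pm1$ noise. Present $e_i$ in round $i\le m$. With probability $1-2^{1-m}$, both arms are tried during these rounds.

Some arm $b$ is played on a set $S$ of at least $m/2$ of them. In every later round, present the unit vector

$$x=\frac1{\sqrt2}\Big(\theta_b-|S|^{-1/2}\sum_{i\in S}r_i(b)e_i\Big).$$

Arm $b$ is optimal by a gap of $\sqrt2$. Until it is played again, its prediction is

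$$x^\top\hat\theta_b=-\frac1{\sqrt{2|S|}}\sum_{i\in S}\frac{w_i}{w_i+\lambda}\le-\frac{\sqrt m}{2(1+\lambda)}.$$

The other arm's early contexts are orthogonal to $x$. Its prediction is thus a shrunken weighted average of its rewards at $x$, and is at least $-2$.

Put $z=2\sqrt{\log T}$. Except with probability $4/T$, every score is within $z\alpha\sqrt{v/\lambda}$ of its prediction. The condition on $m$ then keeps the score of $b$ strictly below the other score in every remaining round. ∎

### C.3 Proof of Theorem 3

Here $o(1)$ refers to $d\to\infty$, uniformly in $T$ and in the algorithm. Put $n=2T/K$ and $\Delta=\sqrt{K/n}\le1$, so that $T\Delta=d\sqrt{KT/2}$. We impose the norm constraints at the end.

*Construction.* Draw independent $\theta_a\sim\mathcal N(0,\Delta^2I/(4d))$ and an independent uniformly random ordering of the arms. Divide time into $K/2$ blocks of length $n$. At the start of a block, let $J$ be the next arm in the ordering, and compute from the past rounds

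$$\Sigma_a^{-1}=\frac{4d}{\Delta^2}I+\sum_{\tau:a_\tau=a}x_\tau x_\tau^\top,\qquad m_a=\Sigma_a\sum_{\tau:a_\tau=a}r_\tau(a)x_\tau .$$

Throughout the block, present $x=\Sigma_J^{-1/2}(\theta_J-m_J)/(2\sqrt d)$.

Let $\mathcal H$ contain the past, the arms selected for earlier blocks, and their parameters. Earlier contexts depend only on those parameters and on past observations. By Bayes' rule, given $\mathcal H$, the remaining parameters are independent with laws $\mathcal N(m_a,\Sigma_a)$. The arm $J$ is independent of them and uniform over at least $K/2$ arms.

We may therefore generate the block in another order. Given $\mathcal H$, independently draw a posterior sample $\theta'$ of all parameters, a vector $g\sim\mathcal N(0,I)$, and $J$. Then set

$$x=\frac g{2\sqrt d},\qquad\theta_J=m_J+\Sigma_J^{1/2}g,\qquad\theta_a=\theta'_a\quad(a\ne J).$$

In particular, every context has marginal law $\mathcal N(0,I/(4d))$.

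*Arm $J$ is good.* Let $\mu=x^\top\theta_J$. We have

$$\mathbb E\operatorname{tr}\Sigma_J^{-1}\le4n+\frac2K\cdot\frac T4=\frac{17n}4.$$

Apply Jensen's inequality for $y\mapsto y^{-1/2}$ to a uniformly chosen eigenvalue of $\Sigma_J^{-1}$. This gives

$$\mathbb E\mu=\frac{\mathbb E\operatorname{tr}\Sigma_J^{1/2}}{2\sqrt d}\ge\frac{d}{\sqrt{17n}}=\frac\Delta{\sqrt{17}}.$$

Since $\theta_J$ has the prior as its marginal law,

$$\mathbb E\mu^2\le\big(\mathbb E\|x\|_2^4\,\mathbb E\|\theta_J\|_2^4\big)^{1/2}=(1+2/d)\Delta^2/16 .$$

*The other means are small.* Let $\omega=\max_a|x^\top\theta'_a|$. Because $x$ is independent of $\theta'$,

$$\mathbb E\omega^6\le15K(4d)^{-3}\,\mathbb E\|\theta_1\|_2^6=O(\Delta^6/d).$$

Thus $(\mathbb E\omega^2)^{1/2}=o(\Delta)$.

*Arm $J$ is seldom played.* Fix $\mathcal H,\theta',g$. Let $n_j$ be the expected number of plays of $j$ in the block if the context were $x$ and the rewards came from $\theta'$.

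When $J=j$, only the mean of arm $j$ differs from this reference experiment, by an amount that we call $\zeta_j$. The chain rule gives relative entropy $n_j\zeta_j^2/2$ from the reference law to the true one. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, bounds their total variation distance by $|\zeta_j|\sqrt{n_j}/2$.

Now $\mathbb En_J\le2n/K=2/\Delta^2$ and $|\zeta_J|\le|\mu|+\omega$. The fraction $f$ of the block spent on $J$ therefore satisfies

$$\mathbb Ef\le\frac2K+\frac12\sqrt{\mathbb E\zeta_J^2\;\mathbb En_J}\le\frac{\sqrt2}8+o(1)\le\frac14 .$$

The average regret in the block is at least $(1-f)(\mu-\omega)\ge\mu-f|\mu|-\omega$. By Cauchy–Schwarz and $f^2\le f$, its expectation is at least

$$\big(1/\sqrt{17}-1/8-o(1)\big)\Delta\ge\Delta/9.$$

Summing over blocks gives $\mathbb ER(T)\ge T\Delta/9$.

*Norm constraints.* Let $\mathcal G$ be the event that all $\|\theta_a\|_2\le\Delta$ and all $\|x_t\|_2\le1$. The Chernoff bound $\mathbb P(\chi_d^2>4d)\le e^{-d/2}$ gives $\mathbb P(\mathcal G^c)\le2Ke^{-d/2}$.

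Also $R(T)\le2T\max_t\|x_t\|_2\max_a\|\theta_a\|_2$. Bounding the fourth power of each maximum by a sum over blocks or arms gives $\mathbb ER(T)^2\le KT^2\Delta^2$. By Cauchy–Schwarz, $\mathbb E[R(T)\mathbf 1_{\mathcal G^c}]=o(T\Delta)$, so $\mathbb E[R(T)\mathbf 1_{\mathcal G}]\ge T\Delta/10$.

On $\mathcal G$ we have $R(T)\le2T\Delta$. Consequently,

$$\mathbb P\big(\mathcal G\text{ and }R(T)\ge T\Delta/20\big)\ge1/40 .$$

Fix parameters and an ordering for which the conditional probability of this event is at least $1/40$. These parameters have norm at most $1$. Replace any context of norm greater than $1$ by zero, which changes nothing on $\mathcal G$. The contexts are now bounded functions of the observed history, so Assumptions 1 and 2 hold. Finally, $T\Delta/20\ge d\sqrt{KT}/30$. ∎
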